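\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dive}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Mean Field Games with state constraints:\\
pointwise solutions by comparison with chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a first order Mean Field Game in the closure of a bounded $C^2$ domain, with Lipschitz couplings and a uniformly convex Lagrangian satisfying quadratic growth conditions. We give a short, self-contained proof of the theorem of Cannarsa, Capuani and Cardaliaguet by which a mild solution satisfies the continuity equation with a bounded continuous velocity, determined on the support of the population by the value function. One comparison between an arc and its chord yields the $C^{1,1}$ regularity of minimizers, the fractional semiconcavity of the value function before the final time, and its differentiability at intermediate times along minimizers, boundary points included.
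\end{abstract}

\section{Introduction}

Mean Field Games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a continuum of small players. In the deterministic case, the value function $u$ of a player and the distribution $m$ of the population are expected to solve
\begin{equation}\label{mfg}
\begin{cases}
-\partial_t u+H(x,Du)=F(x,m(t)),\\
\partial_t m-\dive\big(m\,D_pH(x,Du)\big)=0,\\
m(0)=m_0,\qquad u(T,x)=G(x,m(T)).
\end{cases}
\end{equation}
Suppose that the players must stay in the closure of a bounded open set $\Omega\subset\R^n$ with $C^2$ boundary. Mass may then concentrate, notably on $\partial\Omega$. So the second equation calls for a definition of $Du$ on sets of Lebesgue measure zero and at boundary points.

Cannarsa and Capuani \cite{CC} avoided this difficulty by defining equilibria as measures on arcs. The pairs $(u,m)$ obtained in this way are called \emph{mild solutions}. Cannarsa, Capuani and Cardaliaguet then recovered \eqref{mfg} in three stages. In \cite{CCC1} they proved, by penalization and the nonsmooth maximum principle, that constrained minimizers are of class $C^{1,1}$ and satisfy an adjoint system. In \cite[Theorem 3.1]{CCC2} they deduced a sensitivity relation, which makes $u$ semiconcave with modulus $Cr^{1/2}$. Finally, a study of the superdifferential, the directional derivatives and the limiting gradients of $u$ at the boundary led to their main result \cite[Theorem 4.5]{CCC2}: there is a bounded continuous field $V$ on $(0,T)\times\Ob$ such that
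\[
\partial_t m+\dive(Vm)=0
\]
and, for $x\in\supp m(t)$,
\[
V(t,x)=
\begin{cases}
-D_pH\big(x,Du(t,x)\big)&\text{if }x\in\Omega,\\
-D_pH\big(x,D^\tau_xu(t,x)+\lambda_+(t,x)\nu(x)\big)&\text{if }x\in\partial\Omega.
\end{cases}
\]
Here $\nu$ is the outward unit normal, $D^\tau_xu$ is the common tangential component of the supergradients of $u(t,\cdot)$, and $\lambda_+$ is their largest normal component. This method was carried over to the ergodic problem in \cite{CCMW}. For minimal-time games, Sadeghi Arjmand and Mazanti \cite{SM} derived the MFG system without semiconcavity, again using penalization and the maximum principle.

The purpose of this paper is to prove the above theorem directly. Two points of $\Ob$ at distance $O(r)$ can be joined within $\Ob$, in time $r$, by an arc whose velocity is constant up to $O(r)$. The action of this arc exceeds that of its chord by $O(r^3)$ at most. We use this fact twice. First, by uniform convexity, it forces a minimizer to be close to its chords at every scale, and hence to be $C^{1,1}$. Second, we join a point near a minimizer to a later point of the minimizer, and also to an earlier one. This bounds $u$ from above and from below by the same affine function, up to an error of order $3/2$.

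Thus $u$ is differentiable relative to $[0,T]\times\Ob$ at each point of the support of $m$ with $0<t<T$. Both cases of the formula for $V$ become $V=-D_pH(x,Du)$. We use no penalization, no adjoint system and no theory of semiconcave functions, and we take no result from \cite{CC,CCC1,CCC2}.

The argument also gives slightly more. The semiconcavity assumptions on the data in \cite{CCC2} are dropped: we keep the convexity and growth conditions on the Lagrangian and the Lipschitz continuity of $F$ and $G$ (Section~\ref{sec:ass}). The Lipschitz continuity of $m$ in time, which is needed to apply \cite{CCC1}, is proved for every mild solution. On the support of $m$, the field $V$ is $\frac12$-H\"older continuous locally in $t\in(0,T)$, and this exponent is sharp. The sensitivity relation and the semiconcavity estimate of \cite{CCC2} are obtained along the way.

Several of the ideas come from earlier work. The choice of a time scale equal to the square root of the displacement is that of \cite{CCC2}. The closest argument to ours is due to Mitake and Ni \cite{MN}. They obtain fractional semiconcavity for a class of Neumann problems by showing that the constrained and unconstrained minimal actions differ by $O(r^3)$, and they point out in their Remark~3.1 that this offers an approach to state constraints as well. By using chords in place of unconstrained extremals, we dispense with the Euler--Lagrange equation and with an a priori bound on velocities. The iteration over scales is Campanato's \cite{Cam}; see \cite{Liu} for a recent use with constrained maps. Bounding $u$ from both sides along a minimizer, and deducing a modulus of continuity for $Du$, is a standard device of unconstrained weak KAM theory \cite{Fa}.

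Section 2 contains the notation, the comparison with chords and the regularity of minimizers. Section 3 is devoted to the two-sided sensitivity relation. In Section 4 we apply it to the MFG system and prove the main result, Theorem~\ref{main}.

\section{Preliminaries}

We fix $T>0$ and a bounded open set $\Omega\subset\R^n$ with $C^2$ boundary and outward unit normal $\nu$. An arc is \emph{admissible} if it is absolutely continuous and takes values in $\Ob$. We write $\PP(X)$ for the set of Borel probability measures on a metric space $X$, and we endow $\PP(\Ob)$ with the distance
\[
d_1(m,m')=\sup\Big\{\int\phi\,d(m-m'):\ \phi\text{ is $1$-Lipschitz}\Big\}.
\]
The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $\Omega$, $T$ and the costs, and may change from line to line.

\subsection{Geometry of the constraint}

Let $u:[0,T]\times\Ob\to\R$ and $(t,x)\in(0,T)\times\Ob$. The superdifferential $D^+_xu(t,x)$ is the set of all $q\in\R^n$ such that
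\[
u(t,y)\le u(t,x)+\langle q,y-x\rangle+o(|y-x|)\qquad\text{as }y\to x,\ y\in\Ob.
\]
We say that $u$ is \emph{differentiable} at $(t,x)$ if, for some $(p_0,p)\in\R\times\R^n$,
\begin{equation}\label{diff}
u(s,y)=u(t,x)+p_0(s-t)+\langle p,y-x\rangle+o(|s-t|+|y-x|)
\end{equation}
as $(s,y)\to(t,x)$ in $[0,T]\times\Ob$. For $x\in\Omega$ this is the usual notion. The next lemma shows that $p$ is unique for $x\in\partial\Omega$ too, so in both cases we write $p_0=\partial_tu(t,x)$ and $p=Du(t,x)$.

\begin{lemma}\label{lem:super}
If \eqref{diff} holds and $x\in\partial\Omega$, then $D^+_xu(t,x)=\{p-\lambda\nu(x):\lambda\ge0\}$.
\end{lemma}

\begin{proof}
The limit points of $(y-x)/|y-x|$, as $y\to x$ in $\Ob$, are the unit vectors $\theta$ with $\langle\theta,\nu(x)\rangle\le0$. So $q\in D^+_xu(t,x)$ if and only if $\langle p-q,\theta\rangle\le0$ for all such $\theta$. This means that $p-q$ is a nonnegative multiple of $\nu(x)$.
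\end{proof}

All our nonconstant competitors are provided by the following lemma.

\begin{lemma}\label{lem:arc}
There exists $\rho>0$ such that, for all $a<b$ and all $x,y\in\Ob$ with $|x-y|\le\rho$, there is a $C^1$ arc $\zeta:[a,b]\to\Ob$ from $x$ to $y$ satisfying
\[
\Big|\dot\zeta(s)-\frac{y-x}{b-a}\Big|\le C\,\frac{|y-x|^2}{b-a}\qquad\forall s\in[a,b].
\]
\end{lemma}

\begin{proof}
Each point of $\Ob$ has an open neighborhood $\mathcal N$ such that $\Phi(\mathcal N\cap\Ob)$ is convex for some $C^2$ diffeomorphism $\Phi$ of $\R^n$, where $\Phi$ and $\Phi^{-1}$ have bounded first and second derivatives. Indeed, at an interior point we take the identity. Where $\partial\Omega$ is locally the graph of $\varphi\in C^2_c(\R^{n-1})$, we take $\Phi(x',x_n)=(x',x_n-\varphi(x'))$. In both cases $\mathcal N$ is the preimage of a small ball.

Cover $\Ob$ by finitely many such sets, and choose $\rho$ so that any $x,y\in\Ob$ with $|x-y|\le\rho$ lie in the same one. The arc
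\[
c(\theta)=\Phi^{-1}\big((1-\theta)\Phi(x)+\theta\Phi(y)\big),\qquad\theta\in[0,1],
\]
stays in $\Ob$ and satisfies $|c''|\le C|y-x|^2$. Since $c'$ has mean $y-x$, we get $|c'-(y-x)|\le C|y-x|^2$. Set $\zeta(s)=c\big(\frac{s-a}{b-a}\big)$.
\end{proof}

\subsection{Regularity of minimizers}

Let $g:\Ob\to\R$ be Lipschitz continuous. Let $f:[0,T]\times\R^n\times\R^n\to\R$ be continuous, and twice differentiable in the last variable. We assume that, for some $\mu\ge1$ and all values of the arguments,
\begin{enumerate}
\item[(A1)] $\mu^{-1}\mathrm{Id}\le D^2_{vv}f(t,x,v)\le\mu\,\mathrm{Id}$;
\item[(A2)] $|f(t,x,v)-f(t,y,v)|\le\mu(1+|v|)^2|x-y|$;
\item[(A3)] $|D_vf(t,x,v)-D_vf(s,y,v)|\le\mu(1+|v|)(|t-s|+|x-y|)$.
\end{enumerate}

\begin{remark}\label{rem:cut}
In \cite{CCC2}, $f$ is defined for $x$ in an open set $U\supset\Ob$ only. There it satisfies (A1), the functions $f$, $D_xf$, $D_vf$ are bounded at $v=0$, and both $\|D^2_{vx}f\|$ and the Lipschitz constant of $D_vf$ in $t$ are at most $C(1+|v|)$. Take $\chi\in C_c^\infty(U;[0,1])$ equal to $1$ on $\Ob$, and replace $f$ by $\chi f+(1-\chi)|v|^2/2$. The cost of admissible arcs does not change, and bounds of the same form now hold on $\R^n$. After increasing $\mu$, they give (A1) and (A3). Then (A2) follows from $f(t,x,v)=f(t,x,0)+\int_0^1\langle D_vf(t,x,\theta v),v\rangle\,d\theta$.
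\end{remark}

We write $\A_a^b(\gamma)=\int_a^bf(s,\gamma(s),\dot\gamma(s))\,ds$ for the action and define the value function
\begin{equation}\label{vf}
u(t,x)=\inf\big\{\A_t^T(\gamma)+g(\gamma(T)):\ \gamma\text{ admissible on }[t,T],\ \gamma(t)=x\big\}.
\end{equation}
By (A1), $f\ge|v|^2/(4\mu)-C$ for $x\in\Ob$. Hence $u$ is bounded and, by the direct method, the set $\Gamma^*_t[x]$ of minimizers in \eqref{vf} is nonempty. Concatenation of arcs gives the dynamic programming principle: for every admissible arc $\zeta$ on $[a,b]\subset[0,T]$,
\begin{equation}\label{dpp}
u(a,\zeta(a))\le\A_a^b(\zeta)+u(b,\zeta(b)),
\end{equation}
with equality if $\zeta$ is a restriction of a minimizer. The Hamiltonian
$H_f(t,x,p)=\sup_v\{-\langle p,v\rangle-f(t,x,v)\}$
is differentiable and strictly convex in $p$, and
\begin{equation}\label{leg}
p=-D_vf(t,x,v)\quad\Longrightarrow\quad
\begin{cases}
H_f(t,x,p)=-\langle p,v\rangle-f(t,x,v),\\
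v=-D_pH_f(t,x,p).
\end{cases}
\end{equation}

Our basic estimate compares the action of an arc with that of an affine arc, which is allowed to leave $\Ob$.

\begin{lemma}\label{lem:chord}
Assume (A1)--(A3). Let $[a,b]\subset[0,T]$ have length $r>0$, let $\ell$ be an affine arc with velocity $w$, and suppose that $W:=1+|w|$ satisfies $rW\le1/(8\mu^2)$. Let $z\in H^1(a,b;\R^n)$ vanish at $a$ or at $b$. Set $E=\int_a^b|\dot z|^2ds$ and $q=-D_vf(a,\ell(a),w)$. Then
\[
\frac{E}{4\mu}-CW^4r^3\ \le\ \A_a^b(\ell+z)-\A_a^b(\ell)+\langle q,z(b)-z(a)\rangle\ \le\ \mu E+CW^4r^3.
\]
\end{lemma}

\begin{proof}
The middle term is the integral over $[a,b]$ of $T_1+T_2+T_3$, where
\begin{align*}
T_1&=f(s,\ell+z,w+\dot z)-f(s,\ell+z,w)-\langle D_vf(s,\ell+z,w),\dot z\rangle,\\
T_2&=f(s,\ell+z,w)-f(s,\ell,w),\\
T_3&=\langle D_vf(s,\ell+z,w)+q,\dot z\rangle.
\end{align*}
By (A1), the integral of $T_1$ lies between $E/(2\mu)$ and $\mu E/2$. Both $\sup|z|$ and $\int_a^b|\dot z|\,ds$ are at most $N:=\sqrt{rE}$. Hence (A2), (A3) and Young's inequality give
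\begin{align*}
\int_a^b\big(|T_2|+|T_3|\big)\,ds&\le\mu W^2rN+\mu W(rW+N)N\\
&=2\mu W^2r^{3/2}\sqrt E+\mu rWE\ \le\ 8\mu^3W^4r^3+\frac{E}{8\mu}+\frac{E}{8\mu}.
\end{align*}
Both inequalities follow.
\end{proof}

For costs that are Lipschitz in time, the next result is essentially that of \cite{CCC1}. It will matter in Section 4 that $f(t,x,0)$ is only assumed to be continuous in $t$.

\begin{theorem}\label{thm:reg}
Assume (A1)--(A3). For all $(t,x)\in[0,T)\times\Ob$, every $\gamma\in\Gamma^*_t[x]$ is of class $C^{1,1}$, with
\[
|\dot\gamma(s)|\le C,\qquad|\dot\gamma(s)-\dot\gamma(s')|\le C|s-s'|\qquad\forall s,s'\in[t,T].
\]
\end{theorem}

\begin{proof}
For an interval $I\subset[t,T]$, let $w_I$ be the mean of $\dot\gamma$ over $I$, that is, the velocity of the chord. Set $W_I=1+|w_I|$.

\smallskip\noindent\underline{Step 1: one scale.}
Comparison with the constant arc shows that $\dot\gamma\in L^2$ and that $\int_t^T|\dot\gamma|^2\le C(T-t)+C\int_t^T|\dot\gamma|$. Hence $\int_t^T|\dot\gamma|^2\le C(T-t)$, and the Cauchy--Schwarz inequality yields
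\begin{equation}\label{energy}
W_I\le C\Big(\frac{T-t}{|I|}\Big)^{1/2},\qquad\text{so that}\qquad|I|\,W_I\le C|I|^{1/2}.
\end{equation}
We can therefore fix $r_0>0$, depending only on the data, such that $|I|W_I\le\min\{\rho,1/(8\mu^2)\}$ whenever $|I|\le r_0$.

Let $I=[a,b]$ have length $r\le r_0$. Let $\ell$ be the chord of $\gamma$ on $I$, and let $\zeta$ be the arc of Lemma~\ref{lem:arc} with the same endpoints. Then $|\dot\zeta-w_I|\le CW_I^2r$. Applying Lemma~\ref{lem:chord} to $z=\gamma-\ell$ and to $z=\zeta-\ell$, and using the minimality of $\gamma$, we obtain
\[
\frac1{4\mu}\int_I|\dot\gamma-w_I|^2ds-CW_I^4r^3\le\A_a^b(\gamma)-\A_a^b(\ell)\le\A_a^b(\zeta)-\A_a^b(\ell)\le CW_I^4r^3.
\]
Consequently, if $J$ is either half of $I$,
\begin{equation}\label{half}
|w_J-w_I|\le\Big(\frac2r\int_I|\dot\gamma-w_I|^2ds\Big)^{1/2}\le C\,|I|\,W_I^2.
\end{equation}

\noindent\underline{Step 2: iteration.}
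Let $\gamma$ be differentiable at $s$, and let $I_0\subset[t,T]$ be a closed interval containing $s$, with $0<|I_0|\le r_0$. Define $I_{k+1}$ to be a closed half of $I_k$ containing $s$. Then $w_{I_k}\to\dot\gamma(s)$. By \eqref{half} and \eqref{energy},
\[
W_{I_{k+1}}\le W_{I_k}\big(1+C|I_k|W_{I_k}\big)\le W_{I_k}\big(1+C\,2^{-k/2}\big).
\]
The product of these factors converges, so $|\dot\gamma(s)|\le CW_{I_0}$. If we choose $|I_0|=\min\{r_0,T-t\}$, then $W_{I_0}\le C$ by \eqref{energy}. Thus $|\dot\gamma|\le C$ almost everywhere, and $W_I\le C$ for every $I$.

Summing \eqref{half} over $k$ now gives $|\dot\gamma(s)-w_{I_0}|\le C|I_0|$ for any $I_0$ as above. Let $s<s'\le s+r_0$ be two points of differentiability, and apply this to both of them with $I_0=[s,s']$. We get $|\dot\gamma(s)-\dot\gamma(s')|\le C|s-s'|$. So $\dot\gamma$ agrees almost everywhere with a $C$-Lipschitz function, of which $\gamma$ is a primitive.
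\end{proof}

\section{Two-sided sensitivity relations}

In this section we assume, in addition, that
\begin{enumerate}
\item[(A4)] $|f(t,x,v)-f(s,x,v)|\le\mu(1+|v|)^2|t-s|$.
\end{enumerate}
Then $f$ and $D_vf$ are Lipschitz continuous on bounded sets.

\begin{theorem}\label{thm:sens}
Assume (A1)--(A4). For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. Let $\gamma\in\Gamma^*_{t_0}[x_0]$ and $t_0\le t\le T-\varepsilon$. Set $x=\gamma(t)$, $p=-D_vf(t,x,\dot\gamma(t))$ and, for $(t+\sigma,x+h)\in[0,T]\times\Ob$,
\[
R=u(t+\sigma,x+h)-u(t,x)-\sigma H_f(t,x,p)-\langle p,h\rangle.
\]
Then:
\begin{enumerate}
\item[(i)] $R\le c_\varepsilon(|\sigma|+|h|)^{3/2}$;
\item[(ii)] if moreover $t\ge t_0+\varepsilon$, then $R\ge-c_\varepsilon(|\sigma|+|h|)^{3/2}$.
\end{enumerate}
\end{theorem}

Any dual arc in the sense of \cite{CCC2} takes the value $p$ at time $t$, by the maximality condition. So (i), with $t=t_0$, contains \cite[Theorem 3.1]{CCC2}. Fractional semiconcavity follows as it does there, although we shall not need it.

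\begin{corollary}
Assume (A1)--(A4). Let $\lambda\in[0,1]$, and let $X$, $Y$ and $Z=\lambda X+(1-\lambda)Y$ belong to $[0,T-\varepsilon]\times\Ob$. Then
\[
\lambda u(X)+(1-\lambda)u(Y)-u(Z)\le Cc_\varepsilon\,\lambda(1-\lambda)|X-Y|^{3/2}.
\]
\end{corollary}

\begin{proof}
Take a minimizer starting from $Z$, and bound $u(X)$ and $u(Y)$ by (i). In the convex combination the linear terms cancel, and $\lambda(1-\lambda)^{3/2}+(1-\lambda)\lambda^{3/2}\le2\lambda(1-\lambda)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sens}}

Put $s=t+\sigma$, $y=x+h$, $v=\dot\gamma(t)$ and $r=(|\sigma|+|h|)^{1/2}$. Since $u$ and $v$ are bounded, so is $R$. We may therefore assume that $0<r\le\min\{\varepsilon,1/2\}$ and that $r$ is small enough, depending only on the data, for Lemmas~\ref{lem:arc} and~\ref{lem:chord} to apply below.

Let $t_*=t+r$ in case (i) and $t_*=t-r$ in case (ii), so that $t_*\in[t_0,T]$. Let $\ell$ be the affine arc that agrees with $\gamma$ at $t$ and $t_*$. By Theorem~\ref{thm:reg}, its velocity is $w=v+O(r)$. As $|\sigma|\le r^2$, it follows from \eqref{leg} that
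\begin{equation}\label{linear}
\begin{aligned}
\Lambda&:=\langle p,h-\sigma v\rangle-\int_t^sf(\theta,\ell(\theta),w)\,d\theta\\
&\phantom{:}=\langle p,h-\sigma v\rangle-\sigma f(t,x,v)+O(r^3)
=\sigma H_f(t,x,p)+\langle p,h\rangle+O(r^3).
\end{aligned}
\end{equation}

The times $s$ and $t$ lie on the same side of $t_*$, and we have $r/2\le|t_*-s|\le2r$ and $|\gamma(t_*)-y|\le Cr$. On the interval with endpoints $s$ and $t_*$, Lemma~\ref{lem:arc} provides an admissible arc $\zeta$ with $\zeta(s)=y$ and $\zeta(t_*)=\gamma(t_*)$, whose velocity differs from its mean by $O(r)$. The difference $z=\zeta-\ell$ satisfies
\[
z(t_*)=0,\qquad z(s)=h-\sigma w=O(r^2).
\]
So $\dot z$ has mean $O(r)$. Hence $\dot z=O(r)$ and $\int|\dot z|^2=O(r^3)$. Moreover, the vector $q$ of Lemma~\ref{lem:chord} for this interval is $p+O(r)$, so that
$\langle q,z(s)\rangle=\langle p,h-\sigma v\rangle+O(r^3)$.

We now apply the upper bound of Lemma~\ref{lem:chord} to $\zeta$ and the lower bound to $\gamma$. In case (i) we find
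\[
\A_s^{t_*}(\zeta)\le\A_s^{t_*}(\ell)+\langle p,h-\sigma v\rangle+Cr^3,\qquad
\A_t^{t_*}(\gamma)\ge\A_t^{t_*}(\ell)-Cr^3.
\]
Both arcs end at $(t_*,\gamma(t_*))$, so \eqref{dpp} gives
\[
u(s,y)-u(t,x)\le\A_s^{t_*}(\zeta)-\A_t^{t_*}(\gamma)\le\Lambda+Cr^3.
\]
In case (ii) we find
\[
\A_{t_*}^s(\zeta)\le\A_{t_*}^s(\ell)-\langle p,h-\sigma v\rangle+Cr^3,\qquad
\A_{t_*}^t(\gamma)\ge\A_{t_*}^t(\ell)-Cr^3.
\]
Both arcs now start from $(t_*,\gamma(t_*))$, so \eqref{dpp} gives
\[
u(s,y)-u(t,x)\ge\A_{t_*}^t(\gamma)-\A_{t_*}^s(\zeta)\ge\Lambda-Cr^3.
\]
In view of \eqref{linear}, this proves (i) and (ii).\qed

\section{The Mean Field Game system}

\subsection{Assumptions}\label{sec:ass}

Let $U\supset\Ob$ be open. We make the following assumptions.
\begin{enumerate}
\item[(L)] $L\in C^1(U\times\R^n)$, $D_vL$ is differentiable, and there are $M\ge0$ and $\mu\ge1$ such that, on $U\times\R^n$,
\begin{gather*}
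|L(x,0)|+|D_xL(x,0)|+|D_vL(x,0)|\le M,\\
\mu^{-1}\mathrm{Id}\le D^2_{vv}L(x,v)\le\mu\,\mathrm{Id},\qquad
\|D^2_{vx}L(x,v)\|\le\mu(1+|v|).
\end{gather*}
\item[(D)] $F,G:\Ob\times\PP(\Ob)\to\R$ are Lipschitz continuous.
\end{enumerate}
Condition (L) consists of (L0) and (L1) of \cite{CCC2}, while (D) follows from (D1) and (D2) there. The remaining hypotheses (L2), (L3) and (D3) of that paper are not used. We set
\[
H(x,p)=\sup_{v\in\R^n}\{-\langle p,v\rangle-L(x,v)\}.
\]
For $x\in\partial\Omega$, we denote by $H^\tau(x,p)$ the same supremum taken over $v\perp\nu(x)$.

\subsection{Equilibria and mild solutions}

Let $\Gamma$ be the set of admissible arcs on $[0,T]$, with the uniform distance, and let $e_t(\gamma)=\gamma(t)$. Given $\eta\in\PP(\Gamma)$, we define
\begin{equation}\label{costs}
m(t)=e_t\sharp\eta,\qquad f(t,x,v)=L(x,v)+F(x,m(t)),\qquad g(x)=G(x,m(T)).
\end{equation}

\begin{definition}[\cite{CC}]
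Let $m_0\in\PP(\Ob)$. A measure $\eta\in\PP(\Gamma)$ is a \emph{constrained MFG equilibrium} for $m_0$ if $m(0)=m_0$ and every $\gamma\in\supp\eta$ belongs to $\Gamma_0^*[\gamma(0)]$ for the costs \eqref{costs}. The pair $(u,m)$, with $u$ given by \eqref{vf}, is then called a \emph{mild solution}.
\end{definition}

For the rest of the paper, (L) and (D) hold and $(u,m)$ is a mild solution, with equilibrium $\eta$. We set
\[
\Sigma=\{(t,x)\in(0,T)\times\Ob:\ x\in\supp m(t)\}.
\]
As in \cite{CCC2}, $Q_m$ and $\partial Q_m$ denote the parts of $\Sigma$ where $x\in\Omega$ and $x\in\partial\Omega$, respectively. We extend $L$ from $\Ob\times\R^n$ to $\R^n\times\R^n$ as in Remark~\ref{rem:cut}, and $F$ to a Lipschitz function on $\R^n\times\PP(\Ob)$.

\begin{lemma}\label{lem:supp}
The map $t\mapsto m(t)$ is Lipschitz continuous, and $f$ satisfies (A1)--(A4). Moreover,
\[
\Sigma=\{(t,\gamma(t)):\ 0<t<T,\ \gamma\in\supp\eta\},
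\]
and this set is relatively closed in $(0,T)\times\Ob$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{d1}
d_1(m(t),m(s))\le\int_\Gamma|\gamma(t)-\gamma(s)|\,\eta(d\gamma).
\end{equation}
So $m$ is continuous by dominated convergence, and $f$ is continuous. Since $D_vf=D_vL$ does not depend on $t$, (A1)--(A3) hold for a suitable $\mu$. By Theorem~\ref{thm:reg}, the arcs in $S:=\supp\eta$ are uniformly Lipschitz. As $\Gamma$ is separable, $\eta(S)=1$. Thus $m$ is Lipschitz by \eqref{d1}, and (A4) follows.

The closed set $S$ is compact by the Arzel\`a--Ascoli theorem. Hence $e_t(S)$ is closed and has full $m(t)$-measure, so it contains $\supp m(t)$. The opposite inclusion holds because $e_t$ is continuous. Therefore $\Sigma$ is the intersection of $(0,T)\times\Ob$ with the compact set $\{(t,\gamma(t)):t\in[0,T],\ \gamma\in S\}$.
\end{proof}

\subsection{The Hamilton--Jacobi equation}

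\begin{theorem}\label{thm:hj}
The function $u$ is differentiable, in the sense of \eqref{diff}, at every $(t,x)\in\Sigma$, and
\begin{gather}
-\partial_tu(t,x)+H(x,Du(t,x))=F(x,m(t)),\label{hj}\\
\dot\gamma(t)=-D_pH(x,Du(t,x))\qquad\text{for all }\gamma\in\supp\eta\text{ with }\gamma(t)=x.\label{feedback}
\end{gather}
Moreover, $Du$ is bounded on $\Sigma$ and, for every $\varepsilon>0$, it is $\frac12$-H\"older continuous on $\Sigma_\varepsilon:=\Sigma\cap\{\varepsilon\le t\le T-\varepsilon\}$.
\end{theorem}

\begin{proof}
Let $(t,x)\in\Sigma_\varepsilon$. By Lemma~\ref{lem:supp}, there are arcs $\gamma\in\supp\eta$ with $\gamma(t)=x$. Take any of them and set $p=-D_vL(x,\dot\gamma(t))$. Both parts of Theorem~\ref{thm:sens} apply with $t_0=0$, and $H_f(t,x,p)=H(x,p)-F(x,m(t))$. So, for all $(s,y)\in[0,T]\times\Ob$,
\begin{equation}\label{taylor}
\big|u(s,y)-u(t,x)-(s-t)H_f(t,x,p)-\langle p,y-x\rangle\big|\le c_\varepsilon(|s-t|+|y-x|)^{3/2}.
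\end{equation}
Hence $u$ is differentiable at $(t,x)$, $Du(t,x)=p$, and \eqref{hj} holds. Identity \eqref{feedback} follows from \eqref{leg}, and $|p|\le C$ by Theorem~\ref{thm:reg}.

Let $(t',x')$ be another point of $\Sigma_\varepsilon$. Set $p'=Du(t',x')$ and $\delta=|t-t'|+|x-x'|$. For $y\in\Ob$ with $|y-x|\le\delta$, expand $u(t,y)$ by \eqref{taylor} around both points and subtract. This shows that the oscillation of $y\mapsto\langle p-p',y\rangle$ over such $y$ is at most $Cc_\varepsilon\delta^{3/2}$. Since $\Omega$ is bounded with $C^2$ boundary, the set of these $y$ contains a ball of radius $\delta/C$. Hence $|p-p'|\le Cc_\varepsilon\delta^{1/2}$.
\end{proof}

We next express $Du$ at boundary points in the terms of \cite{CCC2}.

\begin{proposition}\label{prop:bdry}
Let $(t,x)\in\partial Q_m$.
\begin{enumerate}
\item[(a)] All elements of $D^+_xu(t,x)$ have the same tangential component $D^\tau_xu(t,x)$. The maximum $\lambda_+(t,x):=\max\{\langle q,\nu(x)\rangle:q\in D^+_xu(t,x)\}$ exists, and
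\[
Du(t,x)=D^\tau_xu(t,x)+\lambda_+(t,x)\nu(x).
\]
In particular, the one-sided derivative of $u$ in the direction $-\nu(x)$ is $-\lambda_+(t,x)$.
\item[(b)] $\lambda_+(t,x)$ is the only $\lambda\in\R$ such that $D_pH\big(x,D^\tau_xu(t,x)+\lambda\nu(x)\big)\perp\nu(x)$.
\item[(c)] $-\partial_tu(t,x)+H^\tau(x,D^\tau_xu(t,x))=F(x,m(t))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:hj} and Lemma~\ref{lem:super}. An arc $\gamma$ as in \eqref{feedback} is $C^1$, stays in $\Ob$ and meets $\partial\Omega$ at the interior time $t$. Hence $\dot\gamma(t)\perp\nu(x)$, so $\lambda_+(t,x)$ is a critical point of the strictly convex function $\lambda\mapsto H(x,D^\tau_xu(t,x)+\lambda\nu(x))$. This gives (b). Finally, the supremum defining $H(x,Du(t,x))$ is attained at the tangent vector $\dot\gamma(t)$. It therefore equals $H^\tau(x,D^\tau_xu(t,x))$, and (c) follows from \eqref{hj}.
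\end{proof}

\subsection{The continuity equation}

We can now prove the main result, which contains \cite[Theorem 4.5]{CCC2}.

\begin{theorem}\label{main}
Let $\Omega\subset\R^n$ be bounded and open with $C^2$ boundary, and assume (L) and (D). Let $m_0\in\PP(\Ob)$ and let $(u,m)$ be any mild solution. Then there is a bounded continuous field $V:(0,T)\times\Ob\to\R^n$ such that
\[
\partial_tm+\dive(Vm)=0\quad\text{in }(0,T)\times\Ob,\qquad m(0)=m_0,
\]
in the following sense: for all $\phi\in C^1([0,T]\times\Ob)$,
\begin{equation}\label{weak}
\int_{\Ob}\phi(T,x)\,m(T,dx)-\int_{\Ob}\phi(0,x)\,m_0(dx)
=\int_0^T\!\!\int_{\Ob}\big[\partial_t\phi+\langle D\phi,V\rangle\big]\,m(t,dx)\,dt.
\end{equation}
On $\Sigma=Q_m\cup\partial Q_m$ the field is given by
\begin{equation}\label{field}
V(t,x)=
\begin{cases}
-D_pH\big(x,Du(t,x)\big)&\text{if }(t,x)\in Q_m,\\
-D_pH\big(x,D^\tau_xu(t,x)+\lambda_+(t,x)\nu(x)\big)&\text{if }(t,x)\in\partial Q_m,
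\end{cases}
\end{equation}
and it is $\frac12$-H\"older continuous on $\Sigma_\varepsilon$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Define $V(t,x)=-D_pH(x,Du(t,x))$ on $\Sigma$. By Proposition~\ref{prop:bdry}(a), this is \eqref{field}. The map $D_pH$ is Lipschitz on bounded subsets of $\Ob\times\R^n$, by \eqref{leg}, (A1) and (A3). So Theorem~\ref{thm:hj} shows that $V$ is bounded on $\Sigma$ and $\frac12$-H\"older continuous on each $\Sigma_\varepsilon$. Since $\Sigma$ is relatively closed, Tietze's theorem extends $V$ to a bounded continuous field on $(0,T)\times\Ob$.

By \eqref{feedback}, every $\gamma\in\supp\eta$ solves $\dot\gamma(t)=V(t,\gamma(t))$ on $(0,T)$. Hence
\[
\phi(T,\gamma(T))-\phi(0,\gamma(0))=\int_0^T\big[\partial_t\phi+\langle D\phi,V\rangle\big](t,\gamma(t))\,dt.
\]
Integrating with respect to $\eta$ and using Fubini's theorem, we obtain \eqref{weak}.
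\end{proof}

\begin{remark}
The exponents are sharp. Take $\Omega=(0,1)$, $T=2$, $L=v^2/2$, $F(x,m)=x$ and $G=0$, and let $m_0$ be the Lebesgue measure. The arc $\gamma_x(s)=\frac12(\sqrt{2x}-s)_+^2$ is a minimizer from $(0,x)$. Indeed, by convexity and an integration by parts, the cost of any admissible arc $\xi$ with $\xi(0)=x$ exceeds that of $\gamma_x$ by at least
\[
\int_0^2(1-\ddot\gamma_x)(\xi-\gamma_x)\,ds=\int_{\sqrt{2x}}^2\xi\,ds\ge0.
\]
So the image of $m_0$ under $x\mapsto\gamma_x$ is an equilibrium. For $0<t<\sqrt2$ we have $\supp m(t)=[0,\gamma_1(t)]$, and on this interval \eqref{feedback} gives
\[
V(t,x)=-Du(t,x)=-\sqrt{2x},\qquad u(t,x)-u(t,0)=\tfrac{2\sqrt2}{3}\,x^{3/2}.
\]
Thus neither the exponent $1/2$ in Theorem~\ref{main} nor the exponent $3/2$ in Theorem~\ref{thm:sens}(i) can be increased. For the Neumann problem, the optimality of $3/2$ is shown in \cite{MN}.
\end{remark}

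\end{document}
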